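\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\AS}{\texttt{AS-}$\ell_1$}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The worst-case cost of active-set estimation in projected gradient over the $\ell_1$-ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm \AS\ of Cristofari, De Santis, Lucidi and Rinaldi estimates which variables are zero at a solution and takes a projected-gradient step in the others. We determine how many iterations can be lost by trusting this estimate. On a convex problem over the $\ell_1$-ball with condition number $\kappa$ and an $s$-sparse solution, projected gradient reduces the error by a factor $2^K$ in $O(\kappa K)$ iterations. We prove that \AS\ needs $O(\kappa(K+\sqrt{sK}))$ iterations, without strict complementarity, and we give a matching lower bound. The extra term disappears when the non-zero entries of the solution have comparable magnitudes. Finally, we construct LASSO instances with $n$ variables and condition number below $1.2$ on which \AS, started at the origin with spectral stepsizes, spends $\Omega(\sqrt n)$ iterations on a single halving of the error. Without the estimate, every iteration halves it.
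\end{abstract}

\section{Introduction}
We consider the problem
\begin{equation}\label{prob}
\begin{split}
& \min\, \varphi(x)\\
& \|x\|_1\le\tau,
\end{split}
\end{equation}
where $\tau>0$ and $\varphi\colon\R^n\to\R$ has an $L$-Lipschitz gradient in the Euclidean norm $\|\cdot\|$. The main example is the LASSO problem, in which $\varphi$ is a linear least-squares function.

Cristofari, De Santis, Lucidi and Rinaldi~\cite{l1} proposed for~\eqref{prob} an algorithm named \AS. Each iteration compares the partial derivatives with an estimate of the Lagrange multiplier and declares some variables \emph{active}. These are set to zero and kept there during a non-monotone projected-gradient step. It is proved in~\cite{l1} that limit points are stationary and that, close to a stationary point, no variable in its support is declared active. Farther away, the estimate can freeze variables that ought to move. We ask how many iterations these mistakes can cost, under the following assumption.

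\begin{assumption}\label{ass:growth}
The function $\varphi$ is convex, and there are a solution $x^*$ of~\eqref{prob} and $\sigma\in(0,L]$ such that, with $\varphi^*=\varphi(x^*)$,
\[
\varphi(x)-\varphi^*\ge\frac\sigma2\|x-x^*\|^2\quad\text{for every feasible }x.
\]
\end{assumption}

This covers strongly convex objectives and all LASSO problems with a unique solution~\cite{nng}. Let $\kappa=L/\sigma$ and let $s$ be the number of non-zero entries of $x^*$. We count the iterations needed to divide the error $\varphi(x)-\varphi^*$ by $2^K$.

For the two standard families of first-order methods, such bounds are well known. Projected gradient needs $O(\kappa K)$ iterations~\cite{nng}, and its linear rate survives a non-monotone line search~\cite{hpz}. For Frank-Wolfe variants on the simplex, the bounds have order $\kappa nK$~\cite{lj}, or $\kappa sK$ for decomposition-invariant methods~\cite{garber,gm}. The closest result for the estimate studied here is in~\cite{simplex}, where the simplex predecessor of \AS\ is shown to converge linearly. That rate is asymptotic: it applies once the iterates are in a neighborhood where the estimate is reliable. The identification bounds in~\cite{brz,nsh} concern methods whose steps are not restricted by an estimate, and the active-set methods for quadratic problems in~\cite{dtvb,snb} release variables by different tests. We know of no earlier non-asymptotic linear rate for \AS, and of no result separating its linear rate from that of projected gradient.

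The answer depends on how uneven the solution is, as measured by
\begin{equation}\label{chi}
\chi=\frac{\sqrt s\,\|x^*\|}{\tau}.
\end{equation}
This number is at most $\sqrt s$. It is also at most the ratio between the largest and the smallest non-zero $|x_i^*|$. We prove three results.
\begin{itemize}
\item \AS\ needs $O(\kappa(K+\chi\sqrt K))$ iterations from any starting point, with its non-monotone line search and any safeguarded stepsize rule (Theorem~\ref{th:upper}).
\item With stepsize $1/L$, this order is attained for all $K$, all $\kappa\ge400$ and every prescribed bound on $\chi$ between $1$ and $\sqrt n$ (Theorem~\ref{th:lower} and Remark~\ref{rem:chi}). In particular, the worst case in dimension $n$ is $\Theta(\kappa(K+\sqrt{nK}))$.
\item A delay of order $\sqrt n$ occurs on well-conditioned LASSO instances, with the starting point and the spectral stepsizes used in the experiments of~\cite{l1} (Theorem~\ref{th:lasso}).
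\end{itemize}
The delay grows only like $\sqrt K$, so an asymptotic rate cannot detect it. The upper bound rests on one observation: when the estimate blocks progress, the step must increase the Euclidean norm of the iterate, and near $x^*$ that norm has little room to grow.

Section~\ref{sec:est} recalls the estimate and its descent property. Section~\ref{sec:alg} states the algorithm and proves the upper bound. The two lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:conc} contains closing remarks.

\section{The active-set estimate}\label{sec:est}
Let $x$ be feasible and $g=\nabla\varphi(x)$. Given $\epsilon>0$, an index $i$ is estimated active in~\cite{l1} when both $0$ and $x_i$ belong to the interval
\[
\{t\colon \epsilon\tau\, g^T(\tau e_i+x)\le t\le\epsilon\tau\, g^T(\tau e_i-x)\}.
\]
Put $\eta=\epsilon\tau^2$ and introduce the multiplier estimate
\[
\lambda(x)=-\frac{\nabla\varphi(x)^Tx}{\tau}.
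\]
The two bounds above are $\eta(g_i-\lambda(x))$ and $\eta(g_i+\lambda(x))$. Hence the estimated active set is
\begin{equation}\label{A}
A(x)=\bigl\{i\colon |g_i|\le\lambda(x)\ \text{ and }\ |x_i|\le\eta\bigl(\lambda(x)+\sgn(x_i)g_i\bigr)\bigr\}.
\end{equation}
Its complement is denoted by $N(x)$. In particular, a zero variable belongs to $N(x)$ exactly when $|g_i|>\lambda(x)$.

\subsection{Descent property}
The following condition is slightly weaker than the one imposed in~\cite{l1}.

\begin{assumption}\label{ass:eps}
The parameter $\epsilon$ satisfies $0<\epsilon\le 1/(\tau^2nL)$, that is, $0<\eta\le1/(nL)$.
\end{assumption}

Write $A=A(x)$, let $x_A$ be $x$ with the entries outside $A$ replaced by zero, and let $j$ maximize $|g_j|$. The estimated active variables are removed by the step
\begin{equation}\label{zero}
\tilde x=x-x_A-\sgn(g_j)\|x_A\|_1e_j .
\end{equation}
Next we give the descent property of~\cite{l1}, with essentially the same proof. We keep track of the number of variables that are moved, since this will matter later.

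\begin{proposition}\label{prop:descent}
Let Assumption~\ref{ass:eps} hold and let $x$ be feasible and non-stationary. Put $w=\tilde x-x$, $a=\|x_A\|^2$ and $\nu=|\{i\in A\colon x_i\ne0\}|$. Then $\tilde x$ is feasible, $\tilde x_A=0$, and
\[
\|w\|^2\le\min\{n,2\nu\}\,a,\qquad g^Tw\le0,\qquad \varphi(\tilde x)\le\varphi(x)-\frac{nL}2a.
\]
\end{proposition}

\begin{proof}
Feasibility follows from the triangle inequality. If $j\in A$, then $g^Tx\le-\tau\|g\|_\infty$ and $x$ is stationary. So $j\notin A$, which gives $\tilde x_A=0$ and $\nu\le n-1$. We have $\|w\|^2=a+\|x_A\|_1^2\le(1+\nu)a$, and $a=0$ if $\nu=0$. This proves the first inequality. Since $\lambda(x)\le|g_j|$, definition~\eqref{A} gives
\[
g^Tw=-\sum_{i\in A}|x_i|\bigl(\sgn(x_i)g_i+|g_j|\bigr)\le-\frac a\eta\le-nLa.
\]
The last claim follows from $\varphi(\tilde x)\le\varphi(x)+g^Tw+\frac L2\|w\|^2$.
\end{proof}

\section{The algorithm}\label{sec:alg}
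The parameters of \AS\ are $\epsilon$, two numbers $\gamma,\delta\in(0,1)$, a memory length $n_m$, and safeguards $0<\underline m\le\overline m$. Given a feasible non-stationary point $x^k$, iteration $k$ is as follows.
\begin{enumerate}
\item Set $A^k=A(x^k)$ and $N^k=N(x^k)$, and obtain $\tilde x^k$ from $x^k$ by~\eqref{zero}.
\item Choose $m^k\in[\underline m,\overline m]$. Let $\hat x^k$ be the projection of $\tilde x^k-m^k\nabla\varphi(\tilde x^k)$ onto the set $\{x\colon\|x\|_1\le\tau,\ x_{A^k}=0\}$, and let $d^k=\hat x^k-\tilde x^k$.
\item With $\bar\varphi^k=\max_{0\le i\le\min\{n_m,k\}}\varphi(\tilde x^{k-i})$, let $\alpha^k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ such that
\begin{equation}\label{armijo}
\varphi(\tilde x^k+\alpha d^k)\le\bar\varphi^k+\gamma\alpha\nabla\varphi(\tilde x^k)^Td^k .
\end{equation}
\item Set $x^{k+1}=\tilde x^k+\alpha^kd^k$.
\end{enumerate}
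The line search is that of~\cite{gll}. When $d^k=0$, it returns $\alpha^k=1$ here and $\alpha^k=0$ in~\cite{l1}, which does not affect the iterates. If a stationary point is reached, we repeat it forever, with $A^k=\emptyset$ and $d^k=0$. Taking $A^k=\emptyset$ at all iterations gives the spectral projected gradient method~\cite{spg}.

\subsection{Global complexity analysis}
Throughout this subsection, Assumptions~\ref{ass:growth} and~\ref{ass:eps} hold. We write $X\lesssim Y$ when $X\le CY$ for a constant $C$ depending only on $\gamma$, $\delta$, $n_m$, $L\underline m$ and $L\overline m$. Let $w^k$, $a^k$, $\nu^k$ be the quantities of Proposition~\ref{prop:descent} at $x^k$, and put
\[
g^k=\nabla\varphi(x^k),\quad \tilde g^k=\nabla\varphi(\tilde x^k),\quad \lambda^k=\lambda(x^k),\quad \Delta^k=-(\tilde g^k)^Td^k,\quad q^k=\tilde g^k+\frac{d^k}{m^k}.
\]
We begin with standard facts on the projection and the line search. They introduce a second multiplier $\theta^k$, which is the one used by the projection.

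\begin{lemma}\label{lem:proj}
For every $k$ there is $\theta^k\ge0$ such that
\begin{equation}\label{kkt}
|q_i^k|\le\theta^k\quad(i\in N^k),\qquad (q^k)^T\hat x^k=-\theta^k\tau .
\end{equation}
Moreover, $(q^k)^Td^k\le0$, that is, $\|d^k\|^2\le m^k\Delta^k$, and
\[
\alpha^k\ge\underline\alpha:=\min\{1,\,2\delta(1-\gamma)/(L\overline m)\}.
\]
\end{lemma}

\begin{proof}
The optimality condition of the projection says that $\hat x^k$ minimizes $(q^k)^Tx$ over the restricted ball. This gives~\eqref{kkt} with $\theta^k=\max_{i\in N^k}|q_i^k|$. Comparison with $\tilde x^k$ gives $(q^k)^Td^k\le0$. Consequently,
\begin{equation}\label{smooth}
\varphi(\tilde x^k+\alpha d^k)\le\varphi(\tilde x^k)-\alpha\Delta^k+\tfrac12L\overline m\,\alpha^2\Delta^k,
\end{equation}
so~\eqref{armijo} holds whenever $\alpha\le2(1-\gamma)/(L\overline m)$.
\end{proof}

We measure progress by $\pi^k=\bar\varphi^k-\varphi(\tilde x^{k+1})$. By~\eqref{armijo} and Proposition~\ref{prop:descent},
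\begin{equation}\label{pi}
\pi^k\ge\gamma\alpha^k\Delta^k+\frac{nL}2a^{k+1}\ge0,\qquad \varphi(\tilde x^{k+1})\le\varphi(x^{k+1})\le\bar\varphi^k.
\end{equation}
In particular, $\{\bar\varphi^k\}$ is non-increasing. The usual analysis of this line search controls one iteration in each memory window. We need to control all of them; see~\cite{qtpq} for related estimates under the Kurdyka-{\L}ojasiewicz property.

\begin{lemma}\label{lem:sum}
For every $k_0\ge0$, we have $\sum_{k\ge k_0}\pi^k\lesssim\bar\varphi^{k_0}-\varphi^*$.
\end{lemma}

\begin{proof}
Let $\beta=L\overline m/(2\gamma)$. For $l\ge k$, inequalities~\eqref{smooth} and~\eqref{pi} give
\[
\varphi(\tilde x^{l+1})-\varphi(\tilde x^l)\le\beta\pi^l\le\beta\bigl(\bar\varphi^k-\varphi(\tilde x^{l+1})\bigr).
\]
Thus $\bar\varphi^k-\varphi(\tilde x^l)\le(1+\beta)(\bar\varphi^k-\varphi(\tilde x^{l+1}))$. Iterating from $l=k+1$, we get
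\[
\pi^k\le(1+\beta)^{n_m}\bigl(\bar\varphi^k-\varphi(\tilde x^l)\bigr),\qquad l=k+1,\dots,k+n_m+1.
\]
Hence $\pi^k\le(1+\beta)^{n_m}(\bar\varphi^k-\bar\varphi^{k+n_m+1})$. Summing over $k\ge k_0$ proves the claim, with constant $(n_m+1)(1+\beta)^{n_m}$.
\end{proof}

The difference $\lambda^k-\theta^k$ governs the effect of the estimate. The next lemma shows that a short step with a large error forces this difference to be large. In turn, a large difference pushes the iterate away from the origin and limits the number of zero variables that are released.

\begin{lemma}\label{lem:key}
Fix an iteration, omit the superscript $k$, and let $E=\{i\in N\colon x_i=0\}$. Then
\begin{align}
\varphi(\tilde x)-\varphi^*&\le\Delta+\Bigl(\frac{\|d\|}m+L\|w\|\Bigr)\|\tilde x-x^*\|+(\lambda-\theta)\|x_A^*\|_1,\label{error}\\
\tau(\lambda-\theta)&\le\frac{d^T\tilde x}m+L\|w\|\,\|\tilde x\|,\label{drift}\\
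|E|(\lambda-\theta)^2&\le 2L^2\|w\|^2+\frac{2\|d\|^2}{m^2}\qquad\text{if }\lambda\ge\theta.\label{release}
\end{align}
\end{lemma}

\begin{proof}
By convexity,
\[
\varphi(\tilde x)-\varphi^*\le\tilde g^T(\tilde x-x^*)=\Delta+\frac{d^T(x^*-\hat x)}m+q^T(\hat x-x^*).
\]
Here $d^T(x^*-\hat x)\le d^T(x^*-\tilde x)$. By~\eqref{kkt},
\[
q^T\hat x-q^Tx_N^*\le-\theta\tau+\theta\|x_N^*\|_1\le-\theta\|x_A^*\|_1.
\]
For $i\in A$ we have $q_i=\tilde g_i$ and $|g_i|\le\lambda$, so $-q^Tx_A^*\le\lambda\|x_A^*\|_1+L\|w\|\|x_A^*\|$. Since $\tilde x_A=0$, we have $\|x_A^*\|\le\|\tilde x-x^*\|$, and~\eqref{error} follows.

Next, $q^Td\le0$ and $g^Tw\le0$ give
\[
\tau(\lambda-\theta)=q^T\hat x-g^Tx\le(q-g)^T\tilde x=\frac{d^T\tilde x}m+(\tilde g-g)^T\tilde x,
\]
which implies~\eqref{drift}.

Finally, if $i\in E$, then $|g_i|>\lambda$ and $|q_i|\le\theta$. Therefore $\lambda-\theta\le|g_i-\tilde g_i|+|d_i|/m$. Squaring and summing gives~\eqref{release}.
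\end{proof}

Within distance $r$ of $x^*$, the $\ell_1$-norm of the frozen part of the solution is at most
\[
\Phi(r)=\max\bigl\{\|x_S^*\|_1\colon S\subseteq\{1,\dots,n\},\ \|x_S^*\|\le r\bigr\}\le\min\{\tau,\sqrt s\,r\}.
\]
A bound of the type $\sqrt s\,r$ also underlies the sparsity-dependent Frank-Wolfe rates of~\cite{gm}. We now estimate the time needed for one halving of the error.

\begin{proposition}\label{prop:half}
Let $r>0$, $h=\sigma r^2/2$ and $\bar\varphi^{k_0}-\varphi^*\le h$. If $k_1>k_0$ and $\bar\varphi^{k_1}-\varphi^*>h/2$, then
\[
k_1-k_0\lesssim\kappa\Bigl(1+\frac{\|x^*\|}\tau\,\frac{\Phi(r)}r\Bigr).
\]
\end{proposition}

\begin{proof}
Let $\mathcal I=\{k_0+1,\dots,k_1\}$ and $\Pi^k=\pi^{k-1}+\pi^k$. Lemmas~\ref{lem:proj} and~\ref{lem:sum}, Proposition~\ref{prop:descent} and~\eqref{pi} give
\begin{equation}\label{budget}
\sum_{k\in\mathcal I}\Pi^k\lesssim h,\qquad L\|d^k\|^2\lesssim\Delta^k\lesssim\Pi^k,\qquad L\|w^k\|^2\le nLa^k\le2\Pi^k.
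\end{equation}
For $k>k_0$, both $x^k$ and $\tilde x^k$ have error at most $h$. They therefore lie within distance $r$ of $x^*$, and their norms are at most $R=\|x^*\|+r$.

Call $k\in\mathcal I$ \emph{slow} if $\Pi^k\le ch/\kappa$, where the constant $c\in(0,1)$ is fixed in Step~1. Let $\mathcal S$ be the set of slow indices and $\mathcal F=\mathcal I\setminus\mathcal S$. By~\eqref{budget}, $|\mathcal F|\lesssim\kappa$. It remains to bound $|\mathcal S|$, and we may assume that $\mathcal S\ne\emptyset$.

\emph{Step 1: the two multipliers differ at slow iterations.} For $k\in\mathcal S$,
\[
\varphi(\tilde x^k)-\varphi^*=\bar\varphi^{k-1}-\varphi^*-\pi^{k-1}\ge h/2-ch,
\]
while~\eqref{budget} gives
\[
\Delta^k+\Bigl(\frac{\|d^k\|}{m^k}+L\|w^k\|\Bigr)r\lesssim\Pi^k+r\sqrt{L\Pi^k}\le(c+\sqrt{2c})h.
\]
The implied constant does not depend on $c$. We can thus fix $c$ so small that~\eqref{error} yields $(\lambda^k-\theta^k)\|x^*_{A^k}\|_1\ge h/4$. Since $\|x^*_{A^k}\|\le r$, it follows that $\Phi(r)>0$ and
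\begin{equation}\label{mu}
\lambda^k-\theta^k\ge\mu:=\frac h{4\Phi(r)},\qquad k\in\mathcal S.
\end{equation}

\emph{Step 2: the steps~\eqref{zero} have small total length.} From $\Phi(r)\le\sqrt n\,r$ we get $\mu^2\ge\sigma h/(32n)$. Using~\eqref{release} on $\mathcal S$ and $|E^k|\le n$ on $\mathcal F$, we obtain
\[
\sum_{k\in\mathcal I}|E^k|\lesssim\frac{Lh}{\mu^2}+n|\mathcal F|\lesssim\kappa n.
\]
A variable counted in $\nu^k$ is zero in $x^{k+1}$. It cannot be counted again until it has belonged to some $E^l$ with $l>k$. Hence $\sum_{\mathcal I}\nu^k\le n+\sum_{\mathcal I}|E^k|\lesssim\kappa n$. Also, $\sum_{\mathcal I}a^k\lesssim h/(nL)$ by~\eqref{budget}. Proposition~\ref{prop:descent} and the Cauchy-Schwarz inequality now give
\begin{equation}\label{wlength}
\sum_{k\in\mathcal I}\|w^k\|\le\Bigl(2\sum_{k\in\mathcal I}\nu^k\Bigr)^{1/2}\Bigl(\sum_{k\in\mathcal I}a^k\Bigr)^{1/2}\lesssim\sqrt{\kappa h/L}\le r.
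\end{equation}
In the same way, $|\mathcal F|\lesssim\kappa$ and~\eqref{budget} give
\begin{equation}\label{dlength}
\sum_{k\in\mathcal F}\|d^k\|\lesssim\sqrt{\kappa h/L}\le r.
\end{equation}

\emph{Step 3: the norm cannot grow for long.} For every $k\in\mathcal I$,
\begin{equation}\label{norm}
\tfrac12\|x^{k+1}\|^2-\tfrac12\|x^k\|^2\ge\alpha^k(d^k)^T\tilde x^k-R\|w^k\|.
\end{equation}
For $k\in\mathcal F$, the first term on the right is at least $-R\|d^k\|$. For $k\in\mathcal S$, by~\eqref{drift} and~\eqref{mu}, it is at least
\[
\underline\alpha\,\underline m\,\tau\mu-L\overline mR\|w^k\|.
\]
Sum~\eqref{norm} over $\mathcal I$. The left-hand side telescopes to at most $2Rr$. By~\eqref{wlength} and~\eqref{dlength}, we get $|\mathcal S|\tau\mu/L\lesssim Rr$. Therefore
\[
|\mathcal S|\lesssim\frac{LRr\,\Phi(r)}{\tau h}=2\kappa\,\frac{(\|x^*\|+r)\Phi(r)}{\tau r},
\]
and $\Phi(r)\le\tau$ completes the proof.
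\end{proof}

A single halving thus takes $O(\kappa(1+\chi))$ iterations. The ratio $\Phi(r)/r$ cannot be close to $\sqrt s$ at many scales, because different scales need different entries of $x^*$.

\begin{lemma}\label{lem:scales}
If $r_j=2^{-j/2}r_0$ with $r_0>0$, then $\sum_{j=0}^{K-1}\Phi(r_j)/r_j\le4\sqrt{sK}$.
\end{lemma}

\begin{proof}
Let $S_j$ be a subset of the support of $x^*$ attaining $\Phi(r_j)$. The sets $S_j'=S_j\setminus\bigcup_{j<l<K}S_l$ are disjoint. An index $i\in S_j'$ contributes at most $|x_i^*|\sum_{l\le j}1/r_l\le4|x_i^*|/r_j$ to the sum. Since $\|x^*_{S_j'}\|\le r_j$, the sum is at most
\[
4\sum_{j=0}^{K-1}\frac{\|x^*_{S_j'}\|_1}{r_j}\le4\sum_{j=0}^{K-1}\sqrt{|S_j'|}\le4\sqrt{sK}.\qedhere
\]
\end{proof}

Combining the last two results gives the upper bound.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{ass:growth} and~\ref{ass:eps} hold. There is a constant $C$, depending only on $\gamma$, $\delta$, $n_m$, $L\underline m$ and $L\overline m$, such that every run of \AS\ satisfies, for every integer $K\ge1$,
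\[
\varphi(x^k)-\varphi^*\le2^{-K}\bigl(\varphi(x^0)-\varphi^*\bigr)\qquad\text{for all }k\ge C\kappa\bigl(K+\chi\sqrt K\bigr).
\]
\end{theorem}

\begin{proof}
We may assume $x^0\ne x^*$. Define $r_0$ by $\sigma r_0^2/2=\varphi(x^0)-\varphi^*$, and note that $\bar\varphi^0\le\varphi(x^0)$. Apply Proposition~\ref{prop:half} successively with $r=r_0,\dots,r_{K-1}$. The first $k$ such that $\bar\varphi^k-\varphi^*\le\sigma r_K^2/2$ satisfies
\[
k\lesssim\kappa\Bigl(K+\frac{\|x^*\|}\tau\sum_{j=0}^{K-1}\frac{\Phi(r_j)}{r_j}\Bigr)\le\kappa\bigl(K+4\chi\sqrt K\bigr),
\]
by Lemma~\ref{lem:scales}. By~\eqref{pi}, $\varphi(x^l)\le\bar\varphi^k$ for all $l>k$.
\end{proof}

\begin{remark}\label{rem:full}
Suppose that step~\eqref{zero} is kept, but the projection is taken onto the whole ball. Then~\eqref{kkt} holds for all indices and the last term of~\eqref{error} disappears. There are no slow iterations, and the bound becomes $O(\kappa K)$. So the extra term comes from keeping variables at zero, and not from setting them to zero.
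\end{remark}

\section{Worst-case instances}\label{sec:lower}
We give two constructions. The first matches Theorem~\ref{th:upper} in all its problem parameters. The second shows that the delay also occurs with quadratic objectives, spectral stepsizes and iterates on the boundary of the ball. We assume $\gamma\le1/3$, while $\delta$ and $n_m$ are arbitrary. Auxiliary notation is local to each subsection.

Both constructions use a variable $x_1$ that carries almost all of the $\ell_1$-norm, so that $\lambda(x)$ is close to $|\nabla_1\varphi(x)|$. Many zero variables have partial derivatives slightly below this threshold. Whenever a few of them are released, their motion restores $|\nabla_1\varphi|$, and the others remain frozen.

\subsection{Strongly convex instances}
Let $L\ge400$ and $n\ge2000K$. We first prescribe a trajectory and then fit a function to it. Put
\[
m=\frac1L,\quad J=\Bigl\lfloor\sqrt{\frac n{2000K}}\Bigr\rfloor,\quad B=625J,\quad P=\Bigl\lfloor\frac L4\Bigr\rfloor,\quad \rho=1-\frac mJ,\quad T=KJP.
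\]
Note that $1/5\le mP\le1/4$. Choose disjoint groups $G_0,\dots,G_{(K+1)J}\subseteq\{2,\dots,n\}$ of size $B$. This is possible because they contain at most $1875KJ^2\le n-1$ indices. Define $u_k\in\R$ and $z^k=(z_2^k,\dots,z_n^k)$ by
\[
u_k=J\rho^k,\qquad z_i^k=\tfrac12\rho^{tP-1/2}(1-2m)^{\max\{0,k-tP\}}\quad(i\in G_t),
\]
with $z_i^k=0$ outside the groups. Then $u_k-u_{k+1}=m\rho^k$. We say that $G_t$ is \emph{released} at time $k$ if $tP\le k$. Let $Z_k=\|z^k\|$, and let $W_k$ be the sum of $(z_i^k)^2$ over the released groups.

\begin{lemma}\label{lem:traj}
For $0\le k\le T$,
\[
\frac B{16}\rho^{2k}\le W_k\le B\rho^{2k},\qquad 8\le\frac{Z_k}{u_k}\le36,\qquad 2\le\frac{Z_k-Z_{k+1}}{u_k-u_{k+1}}\le313.
\]
\end{lemma}

\begin{proof}
In a released group $G_t$,
\[
\frac{z_i^k}{\rho^k}=\frac1{2\sqrt\rho}\Bigl(\frac{1-2m}\rho\Bigr)^{k-tP},\qquad\text{where}\quad 1-2m\le\frac{1-2m}\rho\le1-m.
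\]
For the last released group, $k-tP<P$, so $z_i^k/\rho^k\ge(1-2mP)/2\ge1/4$. This gives the lower bound on $W_k$. Since $(1-m)^{2P}\le e^{-2/5}<0.68$, a geometric sum gives $W_k\le B\rho^{2k}/(4\rho\cdot0.32)\le B\rho^{2k}$.

At least $J$ groups are not yet released. In the $l$-th of them,
\[
\tfrac12\rho^{lP}\le z_i^k/\rho^k\le\tfrac12\rho^{(l-1)P}.
\]
For $l\le J$ we have $\rho^{lP}\ge1-mP\ge3/4$. Also, $\rho^{2P}\le e^{-2/(5J)}\le1-1/(4J)$. Therefore
\[
\tfrac9{64}BJ\rho^{2k}\le Z_k^2\le W_k+BJ\rho^{2k}\le2BJ\rho^{2k}.
\]
As $BJ\rho^{2k}=625u_k^2$, the second claim follows.

Finally, $Z_k^2-Z_{k+1}^2=4m(1-m)W_k$, so
\[
2m(1-m)W_k/Z_k\le Z_k-Z_{k+1}\le4mW_k/Z_k.
\]
After division by $m\rho^k$, the left-hand side is at least $2(1-m)\cdot625/(16\cdot36)>2$, and the right-hand side is at most $4\cdot625/8<313$.
\end{proof}

\begin{lemma}\label{lem:fit}
There is a $1$-strongly convex function $f\colon\R\times\R^{n-1}\to\R$, minimized at the origin and with $315$-Lipschitz gradient, such that $\nabla f(u_k,z^k)=(\rho^k,2z^k)$ for $0\le k\le T$.
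\end{lemma}

\begin{proof}
Let $U\colon\R\to\R$ be the odd piecewise linear function that interpolates $U(0)=0$ and $U(Z_k)=u_k$ for $0\le k\le T$, and has slope $1/2$ beyond $Z_0$. By Lemma~\ref{lem:traj}, its slopes lie in $[1/313,1/2]$. With the convex cone $\mathcal K=\{(u,z)\colon u\ge\|z\|\}$, define
\[
f(u,z)=\frac{\|z\|^2}2+\int_0^{\|z\|}U(t)\,dt+\int_0^u\Bigl(U^{-1}(t)-t+\frac tJ\Bigr)dt+\dist^2\bigl((u,z),\mathcal K\bigr).
\]
The second term is a convex non-decreasing function of $\|z\|$, and so is $\|z\|^2/4$ minus that term. Hence it is convex with $\frac12$-Lipschitz gradient. The integrand of the third term has slopes in $[1,313]$. The last term is convex with $2$-Lipschitz gradient. All terms are non-negative and vanish at the origin. This proves the claims on convexity, smoothness and the minimizer.

Where $0<u<\|z\|$, the last term equals $(\|z\|-u)^2/2$, and so
\[
\nabla_uf=U^{-1}(u)-\|z\|+\frac uJ,\qquad \nabla_zf=2z+\bigl(U(\|z\|)-u\bigr)\frac z{\|z\|}.
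\]
At $(u_k,z^k)$ these are $\rho^k$ and $2z^k$.
\end{proof}

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. For all integers $n,K\ge1$ and all $L\ge400$, there exist a $1$-strongly convex $\varphi\colon\R^n\to\R$ with $L$-Lipschitz gradient, a radius $\tau$ and a feasible $x^0$ such that \AS, with $m^k=1/L$ and any $\epsilon$ satisfying Assumption~\ref{ass:eps}, has
\[
\varphi(x^k)-\varphi^*>2^{-K}\bigl(\varphi(x^0)-\varphi^*\bigr)\qquad\text{for all }k<cL\bigl(K+\sqrt{nK}\bigr).
\]
\end{theorem}

\begin{proof}
With $m^k=1/L$, the unit step is always accepted, by~\eqref{smooth} with $\overline m=1/L$.

If $n<2000K$, it suffices to obtain order $LK$. Take $\varphi(x)=\frac12\|x-e_1\|^2$, $\tau=2$ and $x^0=2e_1$. Then $\lambda^k<0$, $A^k=\emptyset$ and $x^k=(1+(1-1/L)^k)e_1$. The relative error is $(1-1/L)^{2k}\ge2^{-4k/L}$, as required.

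Now let $n\ge2000K$. With $f$ from Lemma~\ref{lem:fit}, define
\[
x^*=(\tau-\|z^0\|_1,\ z^0),\qquad \varphi(x)=f(x^*-x),\qquad x^k=x^*-(u_k,z^k).
\]
Then $\nabla\varphi(x^k)=-(\rho^k,2z^k)$ for $k\le T$. Only the first coordinate of $x^k$ depends on $\tau$, so $\lambda(x^k)\to\rho^k$ as $\tau\to\infty$. Fix $\tau$ so large that
\[
x_1^k\ge1\quad\text{and}\quad\rho^{k+1/2}<\lambda(x^k)<\rho^{k-1/2},\qquad 0\le k\le T.
\]
These points are feasible, since $0\le x^k\le x^*$ and $\|x^*\|_1=\tau$.

We check that they are the iterates of \AS. Recall that $\eta\le m$ and that all partial derivatives at $x^k$ are non-positive. Since $x_1^k>\eta\lambda(x^k)$, index $1$ is non-active. For $i\in G_t$ there are three cases.
\begin{itemize}
\item If $tP<k$, then $x_i^k\ge2mz_i^0=m\rho^{tP-1/2}>\eta\lambda(x^k)$, so $i$ is non-active.
\item If $tP=k$, then $|\nabla_i\varphi(x^k)|=\rho^{k-1/2}>\lambda(x^k)$, so $i$ is non-active.
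\item If $tP>k$, then $x_i^k=0$ and $|\nabla_i\varphi(x^k)|\le\rho^{k+1/2}<\lambda(x^k)$, so $i$ is active.
\end{itemize}
The remaining variables and their partial derivatives are zero. Hence $\tilde x^k=x^k$. The gradient step adds $m\rho^k$ to the first variable and $2mz_i^k$ to each released variable. For $k<T$, the result is the feasible point $x^{k+1}$, as claimed.

By convexity, strong convexity and Lemma~\ref{lem:traj},
\[
\varphi(x^k)-\varphi(x^{k+1})\le m(\rho^{2k}+4W_k)\le2501\,mJ\rho^{2k},\qquad \varphi(x^k)-\varphi^*\ge\tfrac12Z_k^2\ge32J^2\rho^{2k}.
\]
So each of the first $T$ iterations removes at most a fraction $80/(LJ)\le1/5$ of the error. The relative error at $k\le T$ is therefore at least $2^{-160k/(LJ)}$. It exceeds $2^{-K}$ for $k<LKJ/160$, and $LKJ/160\le T$. To conclude, note that $KJ\ge\max\{K,\sqrt{nK}/90\}$.
\end{proof}

\begin{remark}\label{rem:chi}
Let $1\le\chi_0\le\sqrt n$. Apply Theorem~\ref{th:lower} in dimension $\lfloor\chi_0^2\rfloor$, and add $x_i^2/2$ to the objective for each remaining variable. These variables start at zero and never move, and $\chi\le\sqrt s\le\chi_0$. Together with Theorem~\ref{th:upper}, this shows that for $m^k=1/L$ and $\kappa\ge400$, the worst case over problems with $\chi\le\chi_0$ is $\Theta(\kappa(K+\chi_0\sqrt K))$ iterations.
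\end{remark}

\subsection{LASSO instances}
Let $T\ge1$ be an integer and $B=1600T$. Split the indices into $\{1\}$, a set $R$ of size $B^2$, and a set $Y$ of size $B^2/200$. Then $n\le1.006B^2$ and $T\ge\sqrt n/1700$. Let $\one$ be the vector of all ones, and put
\[
\tau=B^4,\qquad \xi=\frac1{\tau-B^2},\qquad H=I-\xi e_1e_1^T-\frac1B\bigl(e_1\one_Y^T+\one_Ye_1^T\bigr).
\]
Since $\|H-I\|\le\xi+1/\sqrt{200}<0.08$, the eigenvalues of $H$ lie in $[0.92,1.08]$. The objective is
\[
\varphi(x)=\tfrac12x^THx-(\tau\one+c)^Tx,
\]
which is a least-squares function up to an additive constant. We take $c_1=\tau-B^2$ and $c_i=1$ for $i\in R$. The entries $c_i$ with $i\in Y$ will be chosen along the trajectory, in the manner of a resisting oracle~\cite{ny}. Write $-\nabla\varphi(x)=\tau\one+r(x)$, where $r(x)=c-Hx$. In particular,
\[
r_i(x)=1-x_i\quad(i\in R),\qquad r_i(x)=c_i+x_1/B-x_i\quad(i\in Y).
\]

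We use $m^0=1$ and, for $k\ge1$, any one of the three rules
\begin{equation}\label{bb}
m^k=\Bigl(\frac{v^THv}{\|v\|^2}\Bigr)^{\zeta},\qquad v=x^k-x^{k-1},\qquad \zeta\in\{-1,0,1\}\text{ fixed}.
\end{equation}
Thus $m^k\in[0.9,1.1]$, and we assume that the safeguards allow this interval. The choice $\zeta=-1$ is the Barzilai-Borwein stepsize~\cite{bb}. On the trajectory below, $\tilde x^k=x^k$ and $v$ is supported on $N^k$, so $\zeta=1$ is the formula stated in~\cite[Section~4]{l1}.

Let $x^0=0$ and $x^1=(\tau-B^2)e_1+\one_R$. Suppose that $x^k$ is given, that it is constant on $R$, and that $c$ has been chosen on its support $S^k$. Let $p^k=r_1(x^k)$, let $b^k$ be the common value of $r_i(x^k)$ on $R$, and set
\[
\ell^k=p^k+\frac1{4B},\qquad \Sigma^k=\sum_{i\in S^k}\bigl(r_i(x^k)-b^k\bigr).
\]
With $\omega=1-\xi+1/B$, define
\[
t_k(\nu)=\frac{\Sigma^k+\nu(\ell^k-b^k)}{|S^k|+\nu},\qquad \bar t_k=\frac{\omega(p^k-b^k)}{B+\omega}.
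\]
Here $t_k(\nu)$ is the mean of $r_i-b^k$ after $\nu$ variables with $r_i=\ell^k$ have joined the support. As we shall see, $\bar t_k$ is the mean that would leave $r_1$ unchanged.

Let $\nu$ be the smallest non-negative integer with $t_k(\nu+1)>\bar t_k$, and put $t^k=t_k(\nu)$. Add $\nu$ indices of $Y\setminus S^k$ to $S^k$, obtaining a set $M^k$. For these indices choose $c_i=\ell^k-x_1^k/B$, so that $r_i(x^k)=\ell^k$. Finally, set
\begin{equation}\label{rec}
x_i^{k+1}=x_i^k+m^k\bigl(r_i(x^k)-b^k-t^k\bigr)\quad(i\in M^k),\qquad x_i^{k+1}=0\quad(i\notin M^k).
\end{equation}

\begin{lemma}\label{lem:inv}
The construction is well defined for $k=1,\dots,T$, and $S^{k+1}=M^k$. For $1\le k\le T+1$:
\begin{enumerate}
\item[(i)] $x^k\ge0$, $\one^Tx^k=\tau$ and $|S^k\cap Y|\le2B(k-1)$;
\item[(ii)] $1-2(k-1)/B\le p^k\le1$, $\ 0\le b^k\le2(k-1)/B$ and $|\Sigma^k|\le B/8$;
\item[(iii)] $|x_i^k-1|\le1/8$ and $|r_i(x^k)+x_i^k-1|\le0.01$ for $i\in S^k\setminus\{1\}$;
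\item[(iv)] if $k\ge2$, then $p^k\le p^{k-1}$ and $0.8\le x_1^k-x_1^{k-1}\le1.1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $p^1=\Sigma^1=1$ and $b^1=0$, so the claims hold for $k=1$. Assume that they hold up to some $k\le T$, and omit the index $k$.

Since $0.997\le p-b\le1$ and $1\le\omega\le1+1/B$, we have $0.99/B\le\bar t\le1/B$. Also $|S\cap Y|+2B\le2BT=|Y|/4$, and
\[
t(0)\le\frac1{8B}<\bar t,\qquad t(2B)\ge\frac{1.98B-B/8}{1.006B^2}>\bar t.
\]
So $\nu$ exists, $\nu<2B$, and enough new indices are available. Furthermore,
\[
t(\nu+1)-t(\nu)=\frac{\ell-b-t(\nu+1)}{|S|+\nu}\le\frac1{B^2}.
\]
The chosen value $t=t(\nu)$ therefore satisfies
\begin{equation}\label{t}
0\le\bar t-t\le1/B^2,\qquad 0<t\le1/B.
\end{equation}

Let $d=x^{k+1}-x^k$. By the definition of $t$, we have $\one^Td=0$. Moreover, $d_1=m(p-b-t)\in[0.8,1.1]$ and $d_i=-mt$ on $R$. Hence $x^{k+1}$ is constant on $R$, $b^{k+1}=b+mt\in[b,b+2/B]$, and $\one_Y^Td=B^2mt-d_1$. It follows from~\eqref{t} that
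\[
p^{k+1}=p-(1-\xi)d_1+\frac{\one_Y^Td}B=p-m(B+\omega)(\bar t-t)\in[p-2/B,\,p].
\]

If $i\in Y$ was added at step $l\le k$, then for $j\in\{k,k+1\}$,
\[
r_i(x^j)+x_i^j=\ell^l+(x_1^j-x_1^l)/B\in[0.99,1.01].
\]
For $i\in R$, the left-hand side equals $1$. So for $i\in M\setminus\{1\}$, using $|x_i-1|\le1$,
\[
|x_i^{k+1}-1|=\bigl|(1-m)(x_i-1)+m(r_i+x_i-1-b-t)\bigr|\le0.1+1.1\cdot0.02<\tfrac18.
\]
In particular, $x^{k+1}\ge0$ and $S^{k+1}=M$. Finally,
\[
\Sigma^{k+1}=|M|(1-m)t-\one_M^THd=|M|(1-m)t+\Bigl(\xi+\frac{|M\cap Y|}B\Bigr)d_1+\frac{\one_Y^Td}B.
\]
The three terms on the right have absolute values at most $0.101B$, $0.002B$ and $1.1$. Thus $|\Sigma^{k+1}|\le B/8$, and the induction is complete.
\end{proof}

Let $F=Y\setminus S^{T+1}$, so that $|F|\ge3|Y|/4$. We complete the instance by setting $c_i=\ell^{T+1}-x_1^{T+1}/B$ for $i\in F$. Note that $-\tau<c_i<0$ for all $i\in Y$.

\begin{theorem}\label{th:lasso}
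On this LASSO instance, whose Hessian has condition number below $1.2$, run \AS\ from the origin with the chosen rule~\eqref{bb} and any $\epsilon$ satisfying Assumption~\ref{ass:eps}. Then
\[
\varphi(x^k)-\varphi^*>\tfrac12\bigl(\varphi(x^1)-\varphi^*\bigr)\qquad\text{for }1\le k\le1+\sqrt n/1700.
\]
The same method with $A^k=\emptyset$ has the same first iterate and multiplies the error by at most $0.36$ at every iteration.
\end{theorem}

\begin{proof}
Both methods always accept the unit step, because $\frac12d^THd\le0.54\,m\Delta\le0.6\Delta$. At the origin, $\lambda=0$ and no partial derivative vanishes, so $A^0=\emptyset$. The projection of $\tau\one+c$ onto the ball is obtained by soft-thresholding at level $\tau$, and it equals $x^1$.

We show next that \AS\ follows~\eqref{rec}. Let $1\le k\le T+1$. By Lemma~\ref{lem:inv},
\begin{equation}\label{lam}
|\lambda(x^k)-\tau-p^k|=\frac1\tau\Bigl|\sum_{i\ne1}\bigl(r_i(x^k)-p^k\bigr)x_i^k\Bigr|\le\frac{2n}\tau\le\frac1{8B}.
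\end{equation}
If $c_i$ was chosen at step $l$, with $k\le l\le T+1$, then
\begin{equation}\label{wait}
r_i(x^k)=p^l+\frac1{4B}-\frac{x_1^l-x_1^k}B\in[0.99,1.001].
\end{equation}
Now let $k\le T$. For $i\in S^k$, we have $\lambda(x^k)+\nabla_i\varphi(x^k)\le2$. Since $L\ge1$, we also have $x_i^k\ge7/8>2\eta$, so $i$ is non-active. An index added at step $k$ has $|\nabla_i\varphi(x^k)|=\tau+p^k+1/(4B)>\lambda(x^k)$ and is non-active as well. Every other index has $x_i^k=0$ and $l>k$ in~\eqref{wait}. By Lemma~\ref{lem:inv}(iv) and~\eqref{lam},
\[
|\nabla_i\varphi(x^k)|\le\tau+p^k-0.55/B<\lambda(x^k),
\]
so it is active. Thus $N^k=M^k$ and $\tilde x^k=x^k$. On $M^k$, the vector $x^k-m^k\nabla\varphi(x^k)$ exceeds $x^{k+1}$ by the positive constant $m^k(\tau+b^k+t^k)$. Since $x^{k+1}$ is positive on $M^k$ and has sum $\tau$, it is the required projection.

It remains to compare the errors. Every feasible $x$ has $\one^T(x-x^1)\le0$, so
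\[
\varphi(x)-\varphi(x^1)\ge-r(x^1)^T(x-x^1)+0.46\|x-x^1\|^2.
\]
By~\eqref{wait}, $\|r(x^1)\|^2\le1.01|Y|$. Hence $\varphi(x^1)-\varphi^*\le1.01|Y|/1.84\le0.55|Y|$.

In the other direction, let $y=\one_F-(|F|/B^2)\one_R$. For $1\le k\le T+1$, the point $x^k+y$ is feasible. We have $y^THy=\|y\|^2\le1.005|F|$ and, by~\eqref{wait},
\[
-\nabla\varphi(x^k)^Ty=\sum_{i\in F}\bigl(r_i(x^k)-b^k\bigr)\ge0.98|F|.
\]
Therefore
\begin{equation}\label{gap}
\varphi(x^k)-\varphi^*\ge0.47|F|\ge0.35|Y|,
\end{equation}
which proves the first claim.

Without the estimate, the step $d$ at a point $x$ minimizes $Q(d)=\nabla\varphi(x)^Td+\|d\|^2/(2m)$ over all feasible steps, and $Q(d)\le-\|d\|^2/(2m)$. Since $1.08m\le1.2$, we get $\varphi(x+d)-\varphi(x)\le0.8\,Q(d)$. Since $0.92m\ge0.8$, strong convexity gives
\[
Q(d)\le Q\bigl(0.8(x^*-x)\bigr)\le-0.8\bigl(\varphi(x)-\varphi^*\bigr).
\]
So the error is multiplied by at most $1-0.64=0.36$.
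\end{proof}

\begin{remark}
On this instance, $\varphi(0)-\varphi^*\le2\tau^2$. By~\eqref{gap}, the error of \AS\ relative to the origin stays above $1/(1200n^3)$ during the slow phase. Reaching relative error $n^{-4}$ thus takes $\Omega(\sqrt n)$ iterations with the estimate and $O(\log n)$ iterations without it.
\end{remark}

\section{Conclusions}\label{sec:conc}
We have shown that \AS\ converges linearly from every starting point under convexity and quadratic growth, and that its active-set estimate adds a term of order $\kappa\chi\sqrt K$ to the iteration bound of projected gradient. This term is harmless for solutions with entries of comparable magnitude, such as the $\pm1$ signals planted in the LASSO tests of~\cite{l1}. It can dominate when one large entry is accompanied by many small ones, and projecting onto the whole ball removes it (Remark~\ref{rem:full}).

The bounds count iterations and do not measure the work saved within an iteration by keeping the iterates sparse. We have not optimized the constants: the one in Theorem~\ref{th:upper} grows exponentially with the memory length, and the smallest instance in Theorem~\ref{th:lasso} has more than two million variables. The instances that attain the factor $\sqrt K$ are not quadratic, and we do not know whether this factor is needed for LASSO problems.

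\begin{thebibliography}{99}

\bibitem{bb} J.~Barzilai and J.~M. Borwein. Two-point step size gradient methods. \emph{IMA J. Numer. Anal.}, 8:141--148, 1988.

\bibitem{spg} E.~G. Birgin, J.~M. Mart\'inez, and M.~Raydan. Nonmonotone spectral projected gradient methods on convex sets. \emph{SIAM J. Optim.}, 10:1196--1211, 2000.

\bibitem{brz} I.~M. Bomze, F.~Rinaldi, and D.~Zeffiro. Active set complexity of the away-step Frank-Wolfe algorithm. \emph{SIAM J. Optim.}, 30, 2020. arXiv:1912.11492.

\bibitem{simplex} A.~Cristofari, M.~De Santis, S.~Lucidi, and F.~Rinaldi. An active-set algorithmic framework for non-convex optimization problems over the simplex. \emph{Comput. Optim. Appl.}, 77, 2020. arXiv:1703.07761.

\bibitem{l1} A.~Cristofari, M.~De Santis, S.~Lucidi, and F.~Rinaldi. Minimization over the $\ell_1$-ball using an active-set non-monotone projected gradient. \emph{Comput. Optim. Appl.}, 83, 2022. arXiv:2108.00237.

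\bibitem{dtvb} D.~di Serafino, G.~Toraldo, M.~Viola, and J.~Barlow. A two-phase gradient method for quadratic programming problems with a single linear constraint and bounds on the variables. \emph{SIAM J. Optim.}, 28, 2018. arXiv:1705.01797.

\bibitem{garber} D.~Garber. Revisiting decomposition-invariant conditional gradient methods for polytopes. arXiv:2608.01243, 2026.

\bibitem{gm} D.~Garber and O.~Meshi. Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes. In \emph{Advances in Neural Information Processing Systems 29}, 2016.

\bibitem{gll} L.~Grippo, F.~Lampariello, and S.~Lucidi. A nonmonotone line search technique for Newton's method. \emph{SIAM J. Numer. Anal.}, 23:707--716, 1986.

\bibitem{hpz} W.~W. Hager, D.~T. Phan, and H.~Zhang. Gradient-based methods for sparse recovery. \emph{SIAM J. Imaging Sci.}, 4, 2011. arXiv:0912.1660.

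\bibitem{lj} S.~Lacoste-Julien and M.~Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. In \emph{Advances in Neural Information Processing Systems 28}, 2015.

\bibitem{nng} I.~Necoara, Yu.~Nesterov, and F.~Glineur. Linear convergence of first order methods for non-strongly convex optimization. \emph{Math. Program.}, 175:69--107, 2019.

\bibitem{ny} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{nsh} J.~Nutini, M.~Schmidt, and W.~Hare. ``Active-set complexity'' of proximal gradient: How long does it take to find the sparsity pattern? \emph{Optim. Lett.}, 13, 2019. arXiv:1712.03577.

\bibitem{qtpq} Y.~Qian, T.~Tao, S.~Pan, and H.~Qi. GLL-type nonmonotone descent methods revisited under Kurdyka-{\L}ojasiewicz property. arXiv:2504.11385, 2025.

\bibitem{snb} S.~Solntsev, J.~Nocedal, and R.~Byrd. An algorithm for quadratic $\ell_1$-regularized optimization with a flexible active-set strategy. \emph{Optim. Methods Softw.}, 30, 2015. arXiv:1412.1844.

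\end{thebibliography}

\end{document}
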